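# ON THE RELAXATION PARAMETERS FOR WHICH SOR CONVERGES ON CONVEX LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projected SOR method for solvable linear complementarity problems whose matrix is symmetric positive semidefinite with positive diagonal. Known theorems on convergence of the whole sequence keep the relaxation parameters $\alpha_k$ away from $0$ and $2$. We determine exactly which prescribed sequences in $[0,2]$ give convergence to a solution for every such problem of order $n\ge4$, every almost cyclic control and every starting point. The condition is that, along each subsequence with bounded gaps, the partial sums of $\alpha_k(2-\alpha_k)$, divided by the logarithm of two plus the partial sums of $\alpha_k$, tend to infinity. We also characterize convergence to the solution set and linear convergence. Analogous criteria hold for cyclic SOR with one parameter per sweep and $n\ge3$. Sufficiency holds for every $n$.

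Running title: **Relaxation Parameters for SOR.**

## 1. Introduction

This paper concerns the linear complementarity problem (*LCP*)

$$z\ge0,\qquad Mz+b\ge0,\qquad z^t(Mz+b)=0. \tag{1}$$

Throughout, $M$ is symmetric positive semidefinite of order $n$ with positive diagonal, and the solution set $Z$ is nonempty. For the sequence $\{z^k\}$ produced by an iterative method one may ask whether

(i) the distance from $z^k$ to $Z$ tends to zero,

(ii) $\{z^k\}$ converges to a point of $Z$,

(iii) this convergence is linear.

De Pierro and Iusem [4] proved (ii) for almost cyclic SOR and for a JOR type method, with relaxation parameters $\alpha_k\in[\varepsilon,2-\varepsilon]$. They obtained (iii) for nondegenerate limits; see also [5]. Luo and Tseng proved (ii) for regular splittings [9]. Through an error bound, they later obtained (iii) without nondegeneracy, in a setting which also allows indefinite matrices [10]. Global linear rates are given by Wang and Lin [15], and sharp contraction factors for the objective by Park [12]. When specialized to SOR, these results take the parameter fixed or confined to a compact subset of $(0,2)$.

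The range in which an SOR step cannot increase the objective is the closed interval $[0,2]$. The natural hypothesis on this range is $\sum\alpha_k(2-\alpha_k)=\infty$. It is familiar from projection and averaged iterations [1], and the same product appears in contraction estimates for linear SOR [11]. But it does not imply (ii). Take

$$M=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad b=0,\qquad z^0=(0,1),$$

and use $\omega_j=1+\sqrt{(j+1)/(j+2)}$ in sweep $j\ge0$, so that $\omega_j(2-\omega_j)=1/(j+2)$. After $j$ sweeps $z_2-z_1=1/(j+1)$, and the next sweep increases $z_1$ by $\omega_j/(j+1)$. Thus (i) holds while the iterates tend to infinity.

We replace the hypothesis $\alpha_k\in[\varepsilon,2-\varepsilon]$ of [4] by conditions that are necessary and sufficient. Given $\{\alpha_k\}\subset[0,2]$ and $n\ge4$, almost cyclic SOR has property (ii) for all problems, controls and starting points if and only if

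$$\frac{\sum_{j\in K,\;j<k}\alpha_j(2-\alpha_j)}{\log\big(2+\sum_{j\in K,\;j<k}\alpha_j\big)}\ \underset{k\to\infty}{\longrightarrow}\ \infty$$

for every set $K$ of iterations with bounded gaps. In the same sense, (i) holds exactly when the numerator tends to infinity for all such $K$, and (iii) exactly when it grows linearly (Theorem 4.1). For cyclic SOR with one parameter per sweep and $n\ge3$, only the full sequence of parameters has to be tested (Theorem 4.2). For instance, parameters which equal $2-(\log\log k)/k$ for large $k$ always give convergence, whereas $2-a/k$ fails on some problem for each $a>0$. As far as we know, these criteria are new. We do not treat indefinite matrices or general splittings.

The proof of sufficiency combines the error bound method of [10] with an estimate for the length of the trajectory. The closest estimate we know is due to Güntürk and Thao [7], and was extended to polyhedral cones by Bauschke and Tung [3]. It shows that relaxed projections onto finitely many subspaces of $\mathbb R^n$, in any order and with parameters in $[\varepsilon,2-\varepsilon]$, trace a path of finite length. Working through subfamilies of increasing size is an idea we take from [7]. Here we must control the variables $z^k$ themselves, allow parameters near zero, and keep the dependence on $2-\alpha_k$ polynomial. For necessity we construct solvable problems on which SOR fails. Unbounded relaxed projections with parameters tending to $2$, for sets with no common point, appear in [2]. Sharp conditions on variable parameters for the Douglas–Rachford method are given in [14].

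Section 2 describes the algorithms and the conditions. Section 3 proves sufficiency and shows that JOR needs no logarithmic condition. Section 4 gives the counterexamples and the characterizations.

## 2. Algorithms and Relaxation Parameters

Let $N=\{1,\dots,n\}$ and $\mathbb Z_+=\{0,1,\dots\}$. We write $e^i$ for the $i$-th coordinate vector, $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $\|\cdot\|$ for its norm. Put

$$f(z)=\tfrac12z^tMz+b^tz,\qquad g(z)=Mz+b.$$

Then $Z$ is the set of minimizers of $f$ on $\mathbb R^n_+$. Let $E(z)=f(z)-\min_{\mathbb R^n_+}f$. Factor $M=AA^t$ and let $a^i$ be the rows of $A$. For $z\ge0$ and $z^*\in Z$,

$$E(z)=\langle g(z^*),z\rangle+\tfrac12\|A^t(z-z^*)\|^2\ \ge\ \tfrac12\|A^t(z-z^*)\|^2. \tag{2}$$

### The Algorithms

Both methods start at $z^0\ge0$ and use a prescribed sequence $\{\alpha_k\}\subset[0,2]$.

**The Sequential Algorithm (SOR).** Given a *control* $\{i(k)\}\subset N$, set

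$$z^{k+1}=z^k-\beta_ke^{i(k)},\qquad \beta_k=\min\Big\{z^k_{i(k)},\ \alpha_k\frac{g_{i(k)}(z^k)}{m_{i(k),i(k)}}\Big\}. \tag{3}$$

**The Parallel Algorithm (JOR).** Given $\lambda_i>0$ with $\sum_i\lambda_i=1$, set

$$z_i^{k+1}=\max\Big\{0,\ z_i^k-\alpha_k\lambda_i\frac{g_i(z^k)}{m_{ii}}\Big\},\qquad i\in N. \tag{4}$$

Both commute with the change of variables $z_i\mapsto\sqrt{m_{ii}}\,z_i$. We therefore assume $m_{ii}=\|a^i\|^2=1$. Convergence to $z^*$ is called *linear* if $\limsup\|z^k-z^*\|^{1/k}<1$.

### The Parameters

**Definition 2.1.** A set $K\subset\mathbb Z_+$ has *bounded gaps* if, for some $C$, it meets every interval of $C$ consecutive nonnegative integers. A control is *almost cyclic* if $\{k:i(k)=i\}$ has bounded gaps for every $i\in N$. A *round* is a finite interval of iterations during which the control takes every value in $N$.

**Definition 2.2.** Let $w_k=\alpha_k(2-\alpha_k)\in[0,1]$. For $K\subset\mathbb Z_+$ let

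$$S_K(k)=\sum_{j\in K,\;j<k}w_j,\qquad T_K(k)=\sum_{j\in K,\;j<k}\alpha_j.$$

The subscript is omitted when $K=\mathbb Z_+$. We consider the following conditions on $K$:

(C1) $S_K(k)\to\infty$;

(C2) $S_K(k)/\log(2+T_K(k))\to\infty$;

(C3) $\liminf S_K(k)/k>0$.

Clearly (C3) implies (C2), and (C2) implies (C1). If $\alpha_k\in[\varepsilon,2-\varepsilon]$, every set with bounded gaps satisfies (C3).

## 3. Convergence Results

Fix $M$, $b$ and $z^0$, and let $\Omega=\{z\ge0:f(z)\le f(z^0)\}$. For $z\ge0$, $i\in N$ and $J\subset N$ define

$$h_i(z)=g_i(z)\min\{z_i,g_i(z)\}\ \ge0,$$

$$E_J(z)=f(z)-\min\{f(y):y\ge0,\ y_j=z_j\text{ for }j\notin J\}. \tag{5}$$

The minimum exists because a quadratic function which is bounded below on a nonempty polyhedron attains its infimum there [6]. The quantity $E_J(z)$ is nondecreasing in $J$, with $E_\emptyset=0$ and $E_N=E$. If only a coordinate in $J$ is changed, then $E_J$ and $f$ change by the same amount.

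**Proposition 3.1.** Let $z\ge0$, $\alpha\in[0,2]$, $\beta=\min\{z_i,\alpha g_i(z)\}$ and $\Delta=f(z)-f(z-\beta e^i)$. Then

$$\Delta\ge\frac{2-\alpha}{2}\,|\beta|\sqrt{h_i(z)},\qquad \Delta\ge\frac{\alpha(2-\alpha)}4\,h_i(z),\qquad |\beta|\le2\sqrt{h_i(z)}. \tag{6}$$

Moreover, $h_i(z)\le4E_J(z)$ whenever $i\in J$.

**Proof.** Write $g=g_i(z)$ and $r=\min\{z_i,g\}$. The numbers $\beta,r,g$ are all nonnegative or all nonpositive, and

$$\tfrac\alpha2|r|\le|\beta|\le2|r|,\qquad|\beta|\le\alpha|g|,\qquad|r|\le\sqrt{h_i(z)}\le|g|.$$

Hence $\Delta=|\beta|(|g|-|\beta|/2)\ge(1-\alpha/2)|\beta||g|$, and (6) follows. The last assertion is the second inequality in (6) with $\alpha=1$. □

In particular, the SOR iterates stay in $\Omega$. The next result is an error bound in the spirit of [8, 10]. What matters is that it is uniform over the subproblems (5).

**Proposition 3.2.** There are $\kappa,L\ge1$, depending only on $M,b,z^0$, such that for all $z\in\Omega$, $J\subset N$ and $i\in N$:

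(a) some minimizer $y$ in (5) satisfies $\|y-z\|^2\le\kappa E_J(z)$;

(b) $E_J(z)\le\kappa\max_{j\in J}h_j(z)$ if $J\neq\emptyset$;

(c) $E_{J\cup\{i\}}(z)\le L^2\max\{E_J(z),h_i(z)\}$;

(d) if $i\notin J$ and $z'=z-\beta e^i\ge0$, then $\sqrt{E_J(z')}\le\sqrt{E_J(z)}+2|\beta|$.

**Proof.** Let $z+d$ be a minimizer in (5) and put $g=g(z)$. Then

$$E_J(z)=-\langle g,d\rangle-\tfrac12\|A^td\|^2,$$

and optimality gives $\langle g+Md,d\rangle\le0$. Therefore

$$\|A^td\|^2\le2E_J(z),\qquad E_J(z)\le-\langle g,d\rangle\le2E_J(z). \tag{7}$$

Let $Bd=(A^td,\langle b,d\rangle)$. We have $\langle b,d\rangle=\langle g,d\rangle-\langle A^tz,A^td\rangle$. On $\Omega$ the vector $A^tz$ is bounded by (2), and $E_J(z)\le E(z^0)$. So (7) gives $\|Bd\|\le\kappa_0\sqrt{E_J(z)}$, with $\kappa_0$ independent of $z$ and $J$.

We now use the standard argument behind conformal decompositions [13]. Among the vectors $d'$ with $Bd'=Bd$ and with each $d'_j$ between $0$ and $d_j$, choose one of least $1$-norm. Then $z+d'$ is again a minimizer in (5). Let $F$ be the closed cone of vectors $u$ such that $u_jd_j'\ge0$ for all $j$, and $u_j=0$ whenever $d'_j=0$.

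No nonzero $u\in F$ satisfies $Bu=0$, since otherwise $d'-tu$, for small $t>0$, would be a better choice. By compactness, $\|u\|\le\kappa_F\|Bu\|$ on $F$ for some $\kappa_F$. As $d'\in F$ and there are finitely many such cones, (a) follows. Replace $d$ by $d'$, so that $\|d\|\le\kappa_1\sqrt{E_J(z)}$ with a uniform $\kappa_1$.

For (b), let $h=\max_{j\in J}h_j(z)$ and take $j\in J$. If $g_j\le z_j$, then $-g_jd_j\le\sqrt h\,\|d\|$. If $g_j>z_j$, then $d_j\ge-z_j$ gives $-g_jd_j\le g_jz_j\le h$. By (7),

$$E_J(z)\le n\max\big\{h,\ \kappa_1\sqrt{hE_J(z)}\big\},$$

which proves (b). Item (c), with $L=2\sqrt\kappa$, follows from (b) and the last assertion of Proposition 3.1.

For (d), let $z'+d$ be a minimizer in (5) for the point $z'$. Then $z+d$ is feasible in (5) for $z$. Since $g(z')=g(z)-\beta Me^i$, the first inequality in (7), applied at $z'$, gives

$$E_J(z')\le E_J(z)+\beta\langle a^i,A^td\rangle\le E_J(z)+|\beta|\sqrt{2E_J(z')}.$$

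If $E_J(z')>E_J(z)$, divide by $\sqrt{E_J(z')}$. Otherwise there is nothing to prove. □

Propositions 3.3 and 3.4 and Theorem 3.1 concern SOR. Put $c_0=1/(8L^{2n})$.

**Proposition 3.3.** If $\{p,\dots,q-1\}$ is a round and $\mu=\min_{p\le k<q}w_k$, then

$$E(z^q)\le e^{-c_0\mu}E(z^p).$$

**Proof.** Let $t_1<\dots<t_n$ be the iterations of the round at which an index is used for the first time in that round. Put $J_s=\{i(t_1),\dots,i(t_s)\}$ and $H=\max_sh_{i(t_s)}(z^{t_s})$.

Proposition 3.2(c) gives $E_{J_1}(z^{t_1})\le L^2H$. For $s>1$, the steps $t_{s-1},\dots,t_s-1$ use indices in $J_{s-1}$, so they do not increase $E_{J_{s-1}}$. Hence

$$E_{J_s}(z^{t_s})\le L^2\max\{E_{J_{s-1}}(z^{t_{s-1}}),H\}.$$

It follows that $E(z^q)\le E(z^{t_n})\le L^{2n}H$. By (6),

$$E(z^p)-E(z^q)\ge\mu H/4\ge2c_0\mu E(z^q).$$

Finally, $1+2c_0\mu\ge e^{c_0\mu}$ because $0\le c_0\mu\le1/8$. □

The following estimate requires no assumption on the control and no positive lower bound on the parameters.

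**Proposition 3.4.** If $0<\delta\le1$ and $\alpha_k\le2-\delta$ for $p\le k<q$, then

$$\sum_{k=p}^{q-1}|\beta_k|\le2\Big(\frac{20L^{2n}}{\delta}\Big)^n\sqrt{E(z^p)}.$$

**Proof.** Let $\eta=\delta/(4L^{2n})$ and $R=5/\eta$. Define

$$\psi_s(z)=\min_{|J|\ge s}L^{-|J|}\sqrt{E_J(z)}\quad(0\le s\le n),\qquad \Phi(z)=\sum_{s=1}^nR^s\psi_s(z).$$

Since $R\ge2$, we have $0\le\Phi(z)\le2R^n\sqrt{E(z)}$. It is thus enough to prove that each step $z'=z-\beta e^i$ under consideration satisfies

$$|\beta|\le\Phi(z)-\Phi(z'). \tag{8}$$

We may assume $\beta\ne0$. Then $h=h_i(z)>0$ by (6). Put $\Delta=f(z)-f(z')$. Call $s$ *good* if the minimum defining $\psi_s(z)$ is attained at some set containing $i$. The value $n$ is good. The value $0$ is not, since $\psi_0=0$ while $E_J(z)\ge h/4$ for $J\ni i$.

If $s$ is good and $J\ni i$ attains the minimum, then $\psi_s(z)>0$ and

$$\psi_s(z')\le L^{-|J|}\sqrt{E_J(z)-\Delta}\le\psi_s(z)-\frac{\Delta}{2L^{2n}\psi_s(z)}. \tag{9}$$

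If $s$ is not good, Proposition 3.2(d) gives

$$\psi_s(z')\le\psi_s(z)+2|\beta|. \tag{10}$$

Now let $s<n$ be the largest value which is not good, and let $J$ attain $\psi_s(z)$. Then $i\notin J$. If $E_J(z)\ge h$, Proposition 3.2(c) would show that $J\cup\{i\}$ also attains $\psi_s(z)$, which is excluded. So $E_J(z)<h$, and the same proposition gives

$$\psi_{s+1}(z)\le L^{-|J|-1}\sqrt{E_{J\cup\{i\}}(z)}\le\sqrt h.$$

The value $s+1$ is good, and $\Delta\ge\delta|\beta|\sqrt h/2$ by (6). Hence (9) shows that $\psi_{s+1}$ decreases by at least $\eta|\beta|$. The functions $\psi_t$ with $t>s+1$ do not increase. By (9) and (10), those with $t\le s$ increase by at most $2|\beta|$. Consequently

$$\Phi(z)-\Phi(z')\ge\Big(\eta R^{s+1}-2\sum_{t=1}^sR^t\Big)|\beta|\ge(5R^s-4R^s)|\beta|\ge|\beta|,$$

which is (8). □

**Theorem 3.1.** Suppose that $\mathbb Z_+$ is partitioned into consecutive rounds, of any lengths. In each round choose one iteration at which $w_k$ is smallest. Let $K_0$ be the set of chosen iterations, and put $\sigma(k)=S_{K_0}(k)$.

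(a) For all $k$,

$$E(z^k)\le E(z^0)e^{-c_0(\sigma(k)-1)},\qquad \operatorname{dist}(z^k,Z)^2\le\kappa E(z^k).$$

(b) If every $K\supset K_0$ satisfies (C2), then $\{z^k\}$ converges to some $z^*\in Z$, and there is $\Gamma$, independent of $k$, such that

$$\|z^k-z^*\|\le\sum_{j\ge k}\|z^{j+1}-z^j\|\le\Gamma e^{-c_0\sigma(k)/4}. \tag{11}$$

**Proof.** The rounds completed before iteration $k$ contribute at least $\sigma(k)-1$ to $\sigma(k)$. So (a) follows from Propositions 3.3 and 3.2(a).

Under the hypothesis of (b), $\sigma(k)\to\infty$, and the increments of $\sigma$ are at most $1$. Thus the sets

$$P_m=\{k:m\le\sigma(k)<m+1\},\qquad m\in\mathbb Z_+,$$

are consecutive nonempty finite intervals. Put $\gamma=c_0/(4(n+1))$ and $\delta_m=e^{-\gamma m}$. Call $k\in P_m$ *exceptional* if $\alpha_k>2-\delta_m$, and let $\nu_m$ be the number of exceptional iterations in $P_m$.

We claim that $\nu_m\le e^{\gamma m}$ for all large $m$. Suppose not. For each of the infinitely many $m\ge1$ with $\nu_m>e^{\gamma m}$, adjoin to $K_0$ exactly $\lceil e^{\gamma m}\rceil$ exceptional elements of $P_m$. Call the resulting set $K$.

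Each element adjoined from $P_m$ has $\alpha_k>1$ and $w_k\le2\delta_m$. These elements therefore contribute at most $4$ to $S_K$. For such an $m$ and $k=1+\max P_m$,

$$S_K(k)\le(m+2)+4(m+1),\qquad T_K(k)\ge e^{\gamma m}.$$

The quotient in (C2) is then at most $(5m+6)/(\gamma m)$ along a subsequence. This contradiction proves the claim.

By (a), $E(z^k)=O(e^{-c_0m})$ for $k\in P_m$. By Proposition 3.1, each exceptional step has $|\beta_k|\le4\sqrt{E(z^k)}$. The other elements of $P_m$ form at most $\nu_m+1$ intervals, and Proposition 3.4 applies to each of them with $\delta=\delta_m$. Hence

$$\sum_{k\in P_m}|\beta_k|=O\big(e^{\gamma m}\,e^{n\gamma m}\,e^{-c_0m/2}\big)=O\big(e^{-c_0m/4}\big).$$

Summing over $m\ge\lfloor\sigma(k)\rfloor$ gives convergence and (11). The limit lies in $Z$ by (a). □

For comparison, we record what happens for JOR. Its steps are nonexpansive in one fixed norm, so the usual Fejér argument [1] applies.

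**Theorem 3.2.** If $S(k)\to\infty$, the sequence (4) converges to some $z^*\in Z$, and $\|z^k-z^*\|=O(e^{-cS(k)})$ for some $c>0$.

**Proof.** Let $g=g(z^k)$ and $d=z^k-z^{k+1}$, so that $d_i=\min\{z_i^k,\alpha_k\lambda_ig_i\}$. We have

$$\|A^td\|^2\le\Big(\sum_i|d_i|\Big)^2\le\sum_i\frac{d_i^2}{\lambda_i}\le\alpha_k\langle g,d\rangle,\qquad g_id_i\ge\frac{\alpha_k\lambda_i}{2}h_i(z^k).$$

Therefore $f(z^k)-f(z^{k+1})\ge\frac14w_k\sum_i\lambda_ih_i(z^k)$. In particular, the iterates stay in $\Omega$. Proposition 3.2(a),(b) now gives $\operatorname{dist}(z^k,Z)=O(e^{-cS(k)})$ for some $c>0$.

Let $\Lambda=\operatorname{diag}(\lambda_i)$. The matrix $\Lambda^{1/2}M\Lambda^{1/2}$ is positive semidefinite with trace $1$. So each step (4) is nonexpansive in the norm $\|\Lambda^{-1/2}\cdot\|$, and it fixes $Z$ pointwise. Hence $\sup_{l\ge k}\|z^l-z^k\|=O(\operatorname{dist}(z^k,Z))$, and the result follows. □

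## 4. Counterexamples and Characterizations

We first express the failure of (C2) as the divergence of a series.

**Proposition 4.1.** If $K$ satisfies (C1) but not (C2), there is $c>0$ such that

$$\sum_{k\in K,\ \alpha_k>1}e^{-cS_K(k)}=\infty. \tag{12}$$

**Proof.** Suppose that the sum has a finite value $U(c)$ for every $c>0$. Then at most $U(c)e^{cS_K(k)}$ elements $j<k$ of $K$ have $\alpha_j>1$. The other elements have $\alpha_j\le w_j$. So

$$T_K(k)\le S_K(k)+2U(c)e^{cS_K(k)}.$$

By (C1), $\limsup\log(2+T_K(k))/S_K(k)\le c$. As $c$ is arbitrary, (C2) holds, a contradiction. □

**Proposition 4.2.** Let $n\ge4$ and $c>0$, and suppose that both $K$ and its complement have bounded gaps. There exist a problem (1) of order $n$, an almost cyclic control and a starting point such that:

(a) $Z$ and the SOR sequence $\{z^k\}$ are bounded, and $Mz+b>0$ for some $z$;

(b) $\operatorname{dist}(z^k,Z)\ge e^{-cS_K(k)}/\|A\|$ for all $k$;

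(c) if (12) holds, then $\{z^k\}$ does not converge.

**Proof.** We first construct a sequence in the plane, and then lift it.

*The planar sequence.* Fix $0<\theta\le1/12$ with $36\theta^2\le c$, and put $p_\tau=(\cos\tau,-\sin\tau)$. Start at $y^0=(0,1)$. For $k\notin K$ let $y^{k+1}=y^k$. For $k\in K$ let

$$y^{k+1}=y^k-s_kp_{\tau_k},\qquad s_k=\alpha_k\langle p_{\tau_k},y^k\rangle,$$

where $\tau_k\in\{\theta,-\theta\}$ will be chosen below.

Write $y^k=\rho_k(\sin\phi_k,\cos\phi_k)$, with $\rho_0=1$ and $\phi_0=0$. Then $\langle p_\tau,y^k\rangle=\rho_k\sin(\phi_k-\tau)$. For $k\in K$, and as long as $|\phi_k-\tau_k|<\pi/2$,

$$\tan(\phi_{k+1}-\tau_k)=(1-\alpha_k)\tan(\phi_k-\tau_k),\qquad \rho_{k+1}^2=\rho_k^2\big(1-w_k\sin^2(\phi_k-\tau_k)\big). \tag{13}$$

Call $k\in K$ *short* if $\alpha_k\le1$, and *long* otherwise. After a short step, $\phi_{k+1}$ lies between $\phi_k$ and $\tau_k$. After a long step, it lies between $\tau_k$ and $2\tau_k-\phi_k$. Choose $\tau_k$ by the following rules.

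1) At the short steps, use $\theta$ and $-\theta$ alternately.

2) At a long step with $|\phi_k|>3\theta$, use $\theta\operatorname{sign}\phi_k$.

3) At the remaining long steps, run cyclically through three options: $\theta$; $-\theta$; a value $\tau_k\in\{\theta,-\theta\}$ with $|\phi_k-\tau_k|\ge\theta$.

By induction, $|\phi_k|\le5\theta$ for all $k$. Indeed, rule 1 does not increase $\max\{|\phi_k|,\theta\}$, rule 2 takes $|\phi_k|\le5\theta$ to $|\phi_{k+1}|\le3\theta$, and rule 3 takes $|\phi_k|\le3\theta$ to $|\phi_{k+1}|\le5\theta$.

The same observations show that two consecutive long steps cannot both fall under rule 2. Hence any six consecutive long steps include all three options of rule 3. Any seven consecutive elements of $K$ include two short steps or six long ones, so they use both values of $\tau_k$.

Since $|\phi_k-\tau_k|\le6\theta\le1/2$, and $1-t\ge e^{-2t}$ on $[0,1/2]$, (13) gives

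$$1\ge\rho_k\ge e^{-36\theta^2S_K(k)}\ge e^{-cS_K(k)}. \tag{14}$$

At the third option of rule 3 we have $|s_k|\ge e^{-cS_K(k)}\sin\theta$. This option occurs among any six consecutive long steps, and $e^{-cS_K(k)}$ is nonincreasing. So (12) implies $\sum_{k\in K}|s_k|=\infty$.

If (12) holds, choose $\tau\in\{\theta,-\theta\}$ so that $\sum_{\tau_k=\tau}|s_k|=\infty$. Otherwise put $\tau=\theta$.

*The problem.* Let $a^1=a^2=p_\tau$ and $a^3=p_{-\tau}$, regarded as vectors in $\mathbb R^2\times\mathbb R^{n-3}$. Let $a^4,\dots,a^n$ be the coordinate vectors of the second factor. Put

$$M=AA^t,\qquad\bar z=(R,\dots,R),\qquad b=-M\bar z,$$

with $R>0$ to be fixed. Then

$$Z=\{z\ge0:A^t(z-\bar z)=0\}=\{z\ge0:z_1+z_2=2R,\ z_3=\dots=z_n=R\},$$

which is bounded. Since $a^1,a^3,\dots,a^n$ are independent, $Mz+b>0$ is solvable. Define $z^0$ by $z_1^0=z_2^0$ and $A^t(z^0-\bar z)=(y^0,0)$.

Outside $K$, let the control run cyclically through $4,\dots,n$. Put $i(k)=3$ if $\tau_k=-\tau$, and $i(k)\in\{1,2\}$ if $\tau_k=\tau$. Consider for the moment the untruncated iteration, in which $\beta_k=\alpha_kg_{i(k)}(z^k)$. It satisfies $A^t(z^k-\bar z)=(y^k,0)$, however the choice between $1$ and $2$ is made. That choice changes $\xi=z_1-z_2$ by $-s_k$ or $s_k$, respectively.

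Group the iterations with $\tau_k=\tau$ into consecutive triples. Given a direction for $\xi$, assign indices to the two steps of a triple with largest $|s_k|$ so that both move $\xi$ in that direction. Assign an index to the remaining step so that both $1$ and $2$ occur in the triple. The net motion in the given direction is at least the largest $|s_k|$ of the triple.

Use the positive direction until $\xi>1$ at the end of a triple, then the negative direction until $\xi<-1$ at the end of a triple, and so on. Since $|s_k|\le2$, we always have $|\xi|\le13$. If (12) holds, the direction changes infinitely often, so $\xi$ does not converge.

The resulting control is almost cyclic. The bounds on $\xi$ and $y^k$ show that $z^k-\bar z$ is bounded independently of $R$. For large $R$ all the iterates are positive, so the untruncated iteration coincides with (3). This proves (a) and (c), and (b) follows from (14). □

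By *cyclic SOR with parameters* $\{\omega_j\}\subset[0,2]$ we mean (3) with $i(nj+l)=l+1$ and $\alpha_{nj+l}=\omega_j$ for $0\le l<n$. In Proposition 4.3 and Theorem 4.2, the symbols $w_j$, $S$, $T$ and the conditions (C1)–(C3) refer to the sequence $\{\omega_j\}$.

**Proposition 4.3.** Let $n\ge3$ and $c>0$. There exist a problem (1) of order $n$ and a starting point such that cyclic SOR satisfies

$$\operatorname{dist}(z^{nj},Z)\ge e^{-cS(j)}/\|A\|\quad\text{for all }j,$$

and such that $\|z^{nj}\|\to\infty$ if $\sum_j\omega_je^{-cS(j)}=\infty$.

**Proof.** It suffices to treat $n=3$, since one can append an identity block to $M$ and zeros to $b$ and $z^0$. For $0<\theta\le1$ take

$$a^1=(-\cos\theta,-\sin\theta),\qquad a^2=(1,0),\qquad a^3=(-\cos\theta,\sin\theta),$$

with $M=AA^t$ and $b=0$. The kernel of $A^t$ is spanned by the positive vector $\zeta=(1,2\cos\theta,1)$, and $Z=\{t\zeta:t\ge0\}$.

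Again we begin with the untruncated iteration. A sweep with parameter $\omega$ sends $y=A^tz$ to $Y_\omega y$, and $z$ to $z+D_\omega y$. Here $Y_\omega$ is the product of the three matrices $I-\omega a^i(a^i)^t$ in the order of the sweep, and $D_\omega$ is a polynomial in $\omega$ with $D_0=0$ and $A^tD_\omega=Y_\omega-I$. Put $w=\omega(2-\omega)$.

For $\omega=2$ the three factors are reflections. They act on the angle $\phi$ of the preceding proof by

$$\phi\mapsto-2\theta-\phi\mapsto2\theta+\phi\mapsto-\phi.$$

Thus $Y_2=\operatorname{diag}(-1,1)$. It follows that $Y_\omega-\operatorname{diag}((1-\omega)^3,1)$ vanishes for $\omega=0$ and for $\omega=2$. It also vanishes for $\theta=0$. Its entries are cubic polynomials in $\omega$ with coefficients smooth in $\theta$, so there is an absolute constant $\Gamma_0$ such that

$$\|Y_\omega-\operatorname{diag}((1-\omega)^3,1)\|\le\Gamma_0\theta w,\qquad0\le\omega\le2.$$

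Fix $\theta$ so that $\varepsilon=2\Gamma_0\theta$ satisfies $2\varepsilon\le\min\{c,1\}$.

Let $y=(u,v)$ with $|u|\le v$, and let $(u',v')=Y_\omega y$. Since $\|y\|\le2v$ and $|1-\omega|^3\le1-w$,

$$v'\ge(1-\varepsilon w)v,\qquad|u'|\le(1-w+\varepsilon w)v\le v'.$$

Choose $z^0$ with $A^tz^0=(0,1)$ and write $y^j=A^tz^{3j}=(u_j,v_j)$. By induction,

$$v_j\ge\prod_{l<j}(1-\varepsilon w_l)\ge e^{-cS(j)}. \tag{15}$$

Next, $\|y\|^2-\|Y_\omega y\|^2=wQ_\omega(y)$, where $Q_\omega(y)$ is the sum of the squares of the three residuals $g_i$ met during the sweep. If these residuals all vanish, then $y$ does not move and is orthogonal to $a^1$ and $a^2$, so $y=0$. By compactness, $Q_\omega(y)\ge c'\|y\|^2$ for some $c'>0$ and all $\omega\in[0,2]$. Hence $\|y^j\|-\|y^{j+1}\|\ge c'w_j\|y^j\|/2$, and

$$\|y^j\|\le1,\qquad\sum_jw_j\|y^j\|<\infty. \tag{16}$$

Because $A^tD_2=\operatorname{diag}(-2,0)$, the first column of $D_2$ is not a multiple of $\zeta$, and the second one is. The first entry of the second column is $-2\langle a^1,(0,1)\rangle=2\sin\theta$, so that column equals $2\zeta\sin\theta$.

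Choose a linear functional $\ell$ which vanishes on the first column of $D_2$ and has $\ell(\zeta)=1$. The polynomial $D_\omega-(\omega/2)D_2$ vanishes at $\omega=0$ and $\omega=2$, so it is $O(w)$. Therefore

$$\ell(z^{3j+3})-\ell(z^{3j})=\omega_jv_j\sin\theta+O(w_j\|y^j\|).$$

The map $z\mapsto(A^tz,\ell(z))$ is a linear isomorphism. Using (16), we obtain

$$z^{3j}=z^0+\Big(\sin\theta\sum_{l<j}\omega_lv_l\Big)\zeta+O(1). \tag{17}$$

Each step within a sweep has length at most $2$. Adding a multiple of $\zeta$ to $z^0$ translates all the iterates by that vector. Since $v_l>0$, (17) shows that a large multiple makes all the iterates positive. The iteration then coincides with (3), and both assertions follow from (15) and (17). □

We can now state the main results.

**Theorem 4.1.** Let $\{\alpha_k\}\subset[0,2]$ and $n\ge4$. Consider SOR for all solvable problems (1) of order $n$, all almost cyclic controls and all $z^0\ge0$.

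(a) $\operatorname{dist}(z^k,Z)\to0$ in all cases if and only if every set with bounded gaps satisfies (C1).

(b) $\{z^k\}$ converges to a solution in all cases if and only if every set with bounded gaps satisfies (C2). When this holds, $\sum_k\|z^{k+1}-z^k\|<\infty$.

(c) $\{z^k\}$ converges linearly to a solution in all cases if and only if every set with bounded gaps satisfies (C3).

The conditions are sufficient for every $n\ge1$. For $n\ge4$ they remain necessary if one considers only problems for which $Z$ is bounded and $Mz+b>0$ is solvable.

**Proof.** An almost cyclic control admits a partition into rounds of one common length. Then the set $K_0$ of Theorem 3.1 has bounded gaps, and so has every set containing it. That theorem gives sufficiency in (a) and (b). In (c), condition (C2) holds and $\sigma(k)$ grows linearly, so (11) gives linear convergence.

For necessity, let $K$ have bounded gaps, and split it into two halves by taking its elements alternately. Each half $K'$ has bounded gaps, so has its complement, and $S_{K'}\le S_K$.

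If $K$ violates (C1), so does $K'$. Proposition 4.2(b) then gives an example in which $\operatorname{dist}(z^k,Z)$ stays away from zero. This proves (a), and also (b) in this case.

If $K$ satisfies (C1) but violates (C2), then (12) holds for some $c>0$. Since $S_{K'}\le S_K$, it also holds for at least one half $K'$. Proposition 4.2(c) completes the proof of (b).

If $K$ violates (C3), so does $K'$. Proposition 4.2(b) gives an example with $\limsup\operatorname{dist}(z^k,Z)^{1/k}\ge1$, which proves (c). The last assertion follows from Proposition 4.2(a). □

Suppose that (C1) holds for all sets with bounded gaps and (C2) fails for one of them. The example used in (b) is then bounded, all its accumulation points are solutions, and $z^{k+1}-z^k\to0$ by Proposition 3.1. Nevertheless it does not converge. So the distinction between properties (i) and (ii) persists under the Slater condition.

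**Theorem 4.2.** Let $\{\omega_j\}\subset[0,2]$ and $n\ge3$. Consider cyclic SOR for all solvable problems (1) of order $n$ and all $z^0\ge0$.

(a) $\operatorname{dist}(z^k,Z)\to0$ in all cases if and only if $S(j)\to\infty$.

(b) $\{z^k\}$ converges to a solution in all cases if and only if $S(j)/\log(2+T(j))\to\infty$.

(c) $\{z^k\}$ converges linearly to a solution in all cases if and only if $\liminf S(j)/j>0$.

The conditions are sufficient for every $n\ge1$.

**Proof.** Take the sweeps as rounds in Theorem 3.1, and let $k$ belong to sweep $j$. For every $K\supset K_0$,

$$\sum_{l\in K,\;l<k}\alpha_l(2-\alpha_l)\ge S(j),\qquad\sum_{l\in K,\;l<k}\alpha_l\le n\,(T(j)+2).$$

So that theorem gives sufficiency in all three cases.

The first assertion of Proposition 4.3 gives necessity in (a) and (c), and also in (b) when $S(j)$ is bounded. If $S(j)\to\infty$ and the condition in (b) fails, Proposition 4.1 gives $c>0$ with $\sum_j\omega_je^{-cS(j)}=\infty$. Proposition 4.3 then provides an unbounded sequence. □

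Call $\{\alpha_k\}\subset[0,2]$ *admissible* if it satisfies the condition in Theorem 4.1(b).

**Corollary 4.1.**

(a) If $\alpha_k=2-\delta_k$ and $\delta_k$ decreases to $0$, then $\{\alpha_k\}$ is admissible if and only if $\big(\sum_{j<k}\delta_j\big)/\log k\to\infty$.

(b) If $\alpha_k$ decreases to $0$, then $\{\alpha_k\}$ is admissible if and only if $\sum_k\alpha_k=\infty$.

(c) If the $\alpha_k$ are independent and uniformly distributed on $[0,2]$, then, with probability one, almost cyclic SOR converges linearly to a solution for all solvable problems (1), controls and starting points simultaneously.

**Proof.** Let $K$ meet every interval of $C$ consecutive nonnegative integers. In (a) and (b) the sequence $w_k$ is eventually nonincreasing, so

$$S(k)/C-O(1)\le S_K(k)\le S(k).$$

In (a), $w_k$ is eventually comparable to $\delta_k$, and $T_K(k)$ is comparable to $k$. In (b), $w_k$ is eventually comparable to $\alpha_k$, so $T_K(k)=O(1+S_K(k))$. Both statements follow.

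For (c), fix $C$ and split $\mathbb Z_+$ into consecutive blocks of length $C$. The minima of $w_k$ over these blocks are independent and identically distributed, with positive mean. By the strong law of large numbers, almost surely (C3) holds for every set meeting all the blocks. There are countably many values of $C$, so Theorem 4.1(c) applies. □

Admissibility is not preserved by interlacing. For $j\ge1$ let $\alpha_{2j}=1/j$ and $\alpha_{2j+1}=2-j^{-1/2}$, with $\alpha_0=\alpha_1=1$. Each of the two subsequences is admissible by Corollary 4.1. Let $K$ consist of the even integers and the integers $2m^2+1$. Then $S_K(k)=O(\log k)$, while $T_K(k)$ is of order $\sqrt k$, so (C2) fails.

## References

[1] H. H. BAUSCHKE and J. M. BORWEIN, On projection algorithms for solving convex feasibility problems, SIAM Review, 38: 367-426 (1996).

[2] H. H. BAUSCHKE and T. T. TUNG, On a result by Meshulam, arXiv:2506.22553 (2025).

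[3] H. H. BAUSCHKE and T. T. TUNG, The Güntürk–Thao theorem revisited: polyhedral cones and limiting examples, arXiv:2601.07002 (2026).

[4] A. R. De PIERRO and A. N. IUSEM, On the convergence of SOR and JOR type methods for convex linear complementarity problems, Relatório Técnico 08/90, IMECC–UNICAMP (1990).

[5] A. R. De PIERRO and A. N. IUSEM, Convergence properties of iterative methods for symmetric positive semidefinite linear complementarity problems, Math. Oper. Res., 18: 317-333 (1993).

[6] M. FRANK and P. WOLFE, An algorithm for quadratic programming, Naval Res. Logist. Quart., 3: 95-110 (1956).

[7] C. S. GÜNTÜRK and N. T. THAO, Unrestricted (random) products of projections in Hilbert space: regularity, absolute convergence of trajectories and statistics of displacements, Pure Appl. Funct. Anal., 8: 519-532 (2023).

[8] A. J. HOFFMAN, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards, 49: 263-265 (1952).

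[9] Z.-Q. LUO and P. TSENG, On the convergence of a matrix splitting algorithm for the symmetric monotone linear complementarity problem, SIAM J. Control Optim., 29: 1037-1060 (1991).

[10] Z.-Q. LUO and P. TSENG, Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, SIAM J. Optim., 2: 43-54 (1992).

[11] P. OSWALD and W. ZHOU, Random reordering in SOR-type methods, arXiv:1510.04727 (2015).

[12] J. PARK, A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization, arXiv:2612.49630.

[13] R. T. ROCKAFELLAR, The elementary vectors of a subspace of $R^N$, in Combinatorial Mathematics and its Applications, University of North Carolina Press, 104-127 (1969).

[14] M. SANTAMARIA, Sharp convergence of extended Douglas–Rachford splitting with variable relaxation, arXiv:2611.29137 (2026).

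[15] P.-W. WANG and C.-J. LIN, Iteration complexity of feasible descent methods for convex optimization, J. Mach. Learn. Res., 15: 1523-1548 (2014).
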